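# Low-Rank Factors and the Accuracy of Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor Graph Neural Networks are derived from loopy belief propagation (LBP) with higher-order factors of low CP rank. The rank assumption is made so that messages are cheap to compute. We ask whether it also makes LBP accurate. For every discrete factor graph, we prove that the Bethe approximation underestimates the log-partition function by at most $\sum_c(5+2\ell_c)\log R_c$. Here $R_c$ is the CP rank of factor $c$, with weights of either sign, and $\ell_c$ is logarithmic in the smaller of the order of the factor and the largest degree of its variables. When degrees are bounded, the underestimate is therefore $O(\log R_c)$ per factor, whatever the orders, alphabets, interaction strengths and cycles. This is optimal up to a constant. For attractive models the bound is two-sided, and it implies that the average error of the Bethe marginals vanishes as the order of the factors grows.

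## 1. Introduction

Higher-order factors express constraints such as parity checks, budgets and one-to-one matchings. A general factor on $n$ variables has exponentially many entries, so message passing needs some structure. Zhang et al. (2023) take each factor to be a sum of a few rank-1 tensors. Sum-Product LBP then runs in time linear in the order of the factor, and they turn its updates into the Factor Graph Neural Network (FGNN). For Max-Product they use a second decomposition, a maximum of rank-1 tensors.

In that work the rank measures the cost of LBP. It is natural to ask whether it also controls the error. The usual guarantees for LBP rely on weak interactions or on the absence of short cycles, and low rank provides neither. A factor of rank 2 can be a hard constraint, and two such factors can share all their variables. Cheap messages alone guarantee nothing: two factors of tensor-train rank 2 can produce an error linear in their order (Section 5.3).

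We show that CP rank behaves differently. Let $Z$ be the partition function and $Z_B$ its Bethe approximation, which for positive factors is the estimate given by the best LBP fixed point. If factor $c$ has rank $R_c$ and order $n_c$, and every variable lies in at most $\Delta\ge2$ non-unary factors, then

$$
\log Z-\log Z_B\;\le\;O\Big(\sum_c \log R_c\cdot\log\min\{n_c,\Delta\}\Big).
$$

When $\Delta=2$, the explicit form is $Z\le Z_B\prod_cR_c^5$. The known exponential upper bound on the ratio of the permanent to the Bethe permanent is, up to the base of the exponential, one instance of this inequality. No reverse inequality holds in general. For attractive models, where $Z_B\le Z$ is known, we obtain a two-sided estimate and a bound on the error of the marginals.

The difficulty lies in the signs. Without cancellation, the index of a rank-1 term is a latent variable on which one can condition. A parity check, however, has rank 2 and needs $2^{n-1}$ non-negative terms. The two obvious choices of beliefs also fail at rank 2. Product beliefs lose $(n-1)\log2$ on a single parity check. The true marginals lose $(n-1)\log 2$ on two copies of the constraint that $n$ bits are equal.

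Our proof has two stages. We first split the model into components, at a small cost in information, so that no piece of information is shared by many variables of a component. We then build the belief of each factor from its marginal in a component by repeated matrix scaling across cuts of its scope. Each scaling costs $O(\log R_c)$, and logarithmically many of them remove the correlations that were induced by other factors.

## 2. Related work

Tensor decompositions were used to accelerate junction-tree inference by Wrigley et al. (2017), and LBP by Dupty and Lee (2020) and Zhang et al. (2023). The decomposition into a maximum of rank-1 tensors comes from Kohli and Kumar (2010). We know of no earlier bound on the Bethe error in terms of the signed rank of higher-order factors.

Yedidia et al. (2005) related LBP fixed points to the Bethe objective, and Chertkov and Chernyak (2006) expanded the error as a loop series. The inequality $Z_B\le Z$ holds for permanents (Gurvits, 2011), for log-supermodular binary models (Ruozzi, 2012), and for bipartite normal factor graphs with real stable factors (Straszak and Vishnoi, 2017). In the other direction, Straszak and Vishnoi note that $Z\le2^NZ_B$ for $N$ binary variables, and Weller and Jebara (2014) obtain an upper bound by clamping a feedback vertex set. For the permanent of an $n\times n$ matrix, the ratio $Z/Z_B$ is at most $2^n$ (Gurvits and Samorodnitsky, 2014), and the sharp bound is $2^{n/2}$ (Anari and Rezaei, 2019). Dong and Jain (2026) and Narang and Perkins (2026) refine it using the cycle structure. Those arguments use the form of the matching constraint. Ours applies to arbitrary factors and has a worse constant in that case.

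Decomposing a distribution into nearly independent components is a standard route to mean-field bounds (Eldan, 2018; Jain et al., 2019) and to Bethe states of random graphs (Coja-Oghlan and Perkins, 2017). Our first stage is closest to Austin (2018), who assumes small dual total correlation. That assumption fails for a parity check, so we use mutual information across cuts.

Several tools are borrowed. Our condition on components is the entropic form of a Brascamp–Lieb, or hypercontractive, inequality (Carlen and Cordero-Erausquin, 2009; Nair, 2014), and Proposition 3 adapts the usual tensorization argument for such inequalities. The singular values in Lemma 4 are those of maximal correlation (Witsenhausen, 1975). Repeated decoupling across cuts is the recombination dynamics studied by Caputo and Sinclair (2018). We rejoin the two sides through the factor instead of making them independent.

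## 3. Preliminaries

All variables take finitely many values, and logarithms are natural unless a base is shown. A *cut* of a set is a partition into two parts $(A,B)$, either of which may be empty.

### 3.1 Tensor decompositions and cut rank

The CP rank of a tensor $\phi$ of order $n$ is the least $R$ such that

$$
\phi(x_1,\dots,x_n)=\sum_{r=1}^R\prod_{i=1}^n w_i^r(x_i),
$$

where the weights may be negative or even complex. The *cut rank* of $\phi$ is the largest rank of the matrix $\phi(x_A,x_B)$ over all cuts of its variables. The cut rank is at most the CP rank. We prove our bounds for cut rank, so they hold for CP rank as well.

### 3.2 Graphical models and the Bethe approximation

A factor graph has a set $\mathcal V$ of $N$ variables and factors $\phi_c\ge0$, none identically zero. Factor $c$ has scope $s(c)$ and order $n_c=|s(c)|$. Unary potentials count as factors. We write $Z=\sum_x\prod_c\phi_c(x_{s(c)})$ and, when $Z>0$, $\mu=Z^{-1}\prod_c\phi_c$.

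**Information measures.** Let $X=(X_i)$ have law $\nu$, and let $\nu_A$ be the law of $X_A$. Define

$$
\mathrm{TC}(\nu)=\sum_iH(X_i)-H(X),\qquad I_\nu(A;B)=I(X_A;X_B),\qquad J(\nu)=\max_{\text{cuts }(A,B)}I_\nu(A;B).
$$

The total correlation $\mathrm{TC}$ satisfies, for every cut,

$$
\mathrm{TC}(\nu)=\mathrm{TC}(\nu_A)+\mathrm{TC}(\nu_B)+I_\nu(A;B).\tag{1}
$$

**Bethe approximation.** Given single-variable distributions $p=(p_i)$, let

$$
F_\phi(p)=\max_b\big\{\mathbb E_b\log\phi-\mathrm{TC}(b)\big\},
$$

where the *belief* $b$ ranges over distributions on the scope of $\phi$ with marginals $p_i$, and $0\log0=0$. Then

$$
\log Z_B=\max_p\Big\{\sum_iH(p_i)+\sum_cF_{\phi_c}(p)\Big\}.\tag{2}
$$

This is the usual Bethe variational problem with its entropy terms regrouped. For strictly positive factors its maximizers are fixed points of Sum-Product LBP (Yedidia et al., 2005). Increasing an entry of a factor cannot decrease $Z_B$.

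## 4. Proposed Analysis

To bound $Z_B$ from below we must exhibit good beliefs. Section 4.1 chooses the $p_i$, Section 4.2 constructs the factor beliefs, and Section 4.3 combines them. All omitted proofs are in Appendix A.

### 4.1 Decomposing the Model into Unclustered Components

For a partition $\mathcal P$ of the variables of $X\sim\nu$, define

$$
\Psi_{\mathcal P}(\nu)=\inf_W\Big\{\sum_{P\in\mathcal P}H(X_P\mid W)+2I(X;W)\Big\},
$$

where $W$ ranges over finite-valued random variables jointly distributed with $X$. We write $\Psi$ when $\mathcal P$ consists of singletons. We call $\nu$ *unclustered* if $\Psi(\nu)=\sum_iH(X_i)$, or equivalently if

$$
\sum_iI(X_i;W)\le2I(X;W)\quad\text{for every }W.\tag{3}
$$

For example, three copies of one random bit violate (3). Conditioning on a minimizer removes all such clusters.

**Lemma 1.** *The infimum defining $\Psi_{\mathcal P}(\nu)$ is attained. If $W$ attains $\Psi(\nu)$, then the law of $X$ given $W=w$ is unclustered for every $w$ of positive probability. Every marginal of an unclustered distribution is unclustered.*

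The cost of this conditioning is controlled by the information across cuts.

**Proposition 2.** *Every distribution $\nu$ satisfies $\Psi(\nu)-H(\nu)\le5J(\nu)$.*

We will also change the way in which the two sides of a cut are coupled. The resulting loss in $\Psi$ depends only on the new coupling.

**Proposition 3.** *Let $(A,B)$ be a cut, let $\mathcal P$ be a partition, and let $\mathcal P'$ consist of the non-empty sets $P\cap A$ and $P\cap B$ with $P\in\mathcal P$. If $\nu'_A=\nu_A$ and $\nu'_B=\nu_B$, then*

$$
\Psi_{\mathcal P}(\nu')\ge\Psi_{\mathcal P'}(\nu)-2I_{\nu'}(A;B).
$$

### 4.2 Recoupling a Low Rank Factor

Rank enters the argument through the following matrix inequality, which does not need a non-negative decomposition.

**Lemma 4.** *Let $\rho(x,y)$ be a strictly positive joint distribution of matrix rank at most $R$, with marginals $\alpha$ and $\beta$. Every joint distribution $\sigma$ with the same marginals satisfies*

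$$
\mathbb E_\sigma\log\frac{\rho(x,y)}{\alpha(x)\beta(y)}\le\log R.
$$

*In particular, the mutual information of $\rho$ is at most $\log R$.*

Applied to a scaling of the factor, it lets us replace any coupling by one with little information and almost the same expected log-potential.

**Lemma 5.** *Let $\phi>0$ have cut rank at most $R$. For every distribution $\nu$ on its scope and every cut $(A,B)$, there is a distribution $\nu'$ with $\nu'_A=\nu_A$ and $\nu'_B=\nu_B$ such that*

$$
I_{\nu'}(A;B)\le\log R,\qquad \mathbb E_{\nu'}\log\phi\ge\mathbb E_\nu\log\phi+I_{\nu'}(A;B)-\log R.
$$

We call $\nu'$ a *recoupling* of $\nu$. Recoupling preserves every single-variable marginal, so different factors can be treated separately without breaking the consistency of their beliefs. It may create new clusters, but Proposition 3 shows that the damage only adds up over successive steps. We iterate in two ways: along the binary digits of the variable indices, or greedily along the cut with the most information.

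**Proposition 6.** *Let $\phi>0$ have order $n$ and cut rank at most $R$. Let $\nu$ be an unclustered distribution on its scope, with marginals $p$. Then*

*(a) $F_\phi(p)\ge\mathbb E_\nu\log\phi-2\lceil\log_2n\rceil\log R$;*

*(b) $F_\phi(p)\ge\mathbb E_\nu\log\phi-2k\log R-(4/5)^k\,\mathrm{TC}(\nu)$ for every integer $k\ge0$.*

### 4.3 The Bethe Error of Low Rank Factor Graphs

The *degree* of a variable is the number of non-unary factors that contain it. Let $\Delta_c$ be the largest degree in $s(c)$, or 2 if that is larger, and put

$$
\ell_c=\min\big\{\lceil\log_2n_c\rceil,\ \lceil\log_{5/4}(\Delta_c/2)\rceil\big\}.
$$

Cut rank is submultiplicative under products of factors, so Lemma 4 bounds $J(\mu)$. Proposition 2 then gives a cheap decomposition of $\mu$, and Proposition 6 applies to every factor in every component. This yields our main result.

**Theorem 7.** *For every factor graph in which factor $c$ has cut rank at most $R_c$,*

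$$
Z\le e^{\Gamma}Z_B,\qquad\text{where}\quad\Gamma=\sum_c(5+2\ell_c)\log R_c.
$$

*In particular, $Z\le Z_B\prod_cR_c^5$ if every variable has degree at most 2.*

Unary potentials have rank 1 and contribute nothing to $\Gamma$. The theorem also covers factors that are only approximately of low rank.

**Corollary 8.** *If $0\le\psi_c\le\phi_c\le K_c\psi_c$ entrywise and $\psi_c$ has cut rank at most $R_c$, then $Z\le e^\Gamma Z_B\prod_cK_c$.*

This follows from $Z(\phi)\le Z(\psi)\prod_cK_c$ and $Z_B(\psi)\le Z_B(\phi)$.

### 4.4 Attractive Models and Marginals

A model on binary variables is *attractive* if every factor satisfies $\phi_c(x)\phi_c(y)\le\phi_c(x\wedge y)\phi_c(x\vee y)$. Ruozzi (2012) proved that such models have $Z_B\le Z$. A two-sided estimate of $\log Z$ in every external field also constrains its derivatives, which are the marginals.

**Corollary 9.** *Every attractive model satisfies $Z_B\le Z\le e^\Gamma Z_B$. Suppose also that its factors are strictly positive, and multiply the model by $\exp(s\sum_ix_i)$. Let $\mu^s$ be the resulting distribution, and let $\varepsilon(s)$ be the largest value of*

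$$
\frac1N\sum_i\big|p_i(1)-\mu^s(x_i=1)\big|
$$

*over the maximizers $p$ of (2) for that model. Then, for every real $a$,*

$$
\int_a^{a+1}\varepsilon(s)\,ds\le4\sqrt{\Gamma/N}.
$$

Suppose that the non-unary factors have order $n$ and rank at most $R$, and that the degrees are at most $\Delta$, where $\Delta\geq2$. There are at most $N\Delta/n$ such factors, so the average error is $O\big(\sqrt{\Delta\log\Delta\,\log R/n}\big)$. At fixed rank and degree, the guarantee improves with the order.

### 4.5 Decompositions without Cancellation

For non-negative weights, and for the Max-Product decomposition used in FGNN, a clamping argument in the manner of Weller and Jebara (2014) gives the exact worst case.

**Proposition 10.** *Suppose that each $\phi_c$ is a sum, or a maximum, of $R_c$ non-negative rank-1 tensors. Then $Z\le Z_B\prod_{c\ne c_0}R_c$ for every factor $c_0$.*

Section 5.2 shows that equality can hold, and that the bound is false for signed weights.

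## 5. Examples

We first apply Theorem 7 to common constraints, then examine its tightness and its hypotheses.

### 5.1 Parity, Budget and Matching Factors

Parity checks and exactly-one constraints have cut rank at most 2. A budget factor that allows at most $k$ ones has cut rank at most $k+1$, because a non-zero row of any flattening is determined by its number of ones. The constraint that variables with $d$ states are all equal has cut rank at most $d$.

For fixed $k$, $d$ and degree, any combination of $m$ such constraints with arbitrary unary weights therefore has $Z\le e^{O(m)}Z_B$, regardless of the number of variables. The permanent of an $n\times n$ matrix has $2n$ exactly-one factors and degree 2, and the theorem gives the ratio $2^{10n}$.

We have not optimized the constants. The bound is informative when orders or alphabets are large, and it is vacuous for the order-8 synthetic models of Zhang et al. (2023).

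### 5.2 Tightness

**Dependence on the rank.** Let $m,R\ge2$. Take $m$ variables, each ranging over the vectors in $\mathbb Z_R^m$ whose coordinates sum to zero. For $c=1,\dots,m$, let $\phi_c$ indicate that all variables have the same $c$-th coordinate. This factor is both a sum and a maximum of $R$ non-negative rank-1 tensors, and $Z=R^{m-1}$.

If beliefs have finite objective, then the $c$-th coordinate has the same law $q_c$ under every $p_i$. Data processing gives $\mathrm{TC}(b_c)\ge(m-1)H(q_c)$. Any $m-1$ coordinates determine the remaining one, so $H(p_i)\le\sum_{c\ne i}H(q_c)$. Summing over $i$ shows that the objective in (2) is at most 0, and point masses attain 0.

Hence $Z/Z_B=R^{m-1}$, which is equality in Proposition 10. Disjoint copies of the case $m=2$ have degree 2 and error $\frac12\sum_c\log R_c$, against the upper bound $5\sum_c\log R_c$.

**Effect of signs.** Put $m$ copies of the exactly-one constraint on $n$ binary variables, so that $Z=n$. A finite objective forces each belief to give probability $q_i=p_i(1)$ to the $i$-th unit vector, with $\sum_iq_i=1$. The objective equals $S-(m-1)T$, where

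$$
S=-\sum_iq_i\log q_i,\qquad T=-\sum_i(1-q_i)\log(1-q_i)\ge\sum_iq_i(1-q_i)\ge1-\max_iq_i.
$$

Fix $\delta\in(0,1)$. If $\max_iq_i\le\delta$, the objective is at most $\log n-(m-1)(1-\delta)$. Otherwise $S\le\log2+(1-\delta)\log n$, which gives the same bound for large $n$.

As $\eta\downarrow0$, the exactly-one constraint is the limit of the non-negative tensors $\eta^{-1}\big(\prod_i\eta^{x_i}-\prod_i(1-x_i)\big)$, which have CP rank 2. By Lemma 11 in the appendix, $m$ factors of CP rank 2 can thus have error at least $m-1-\epsilon$, for any $\epsilon>0$. With non-negative weights the error is at most $(m-1)\log2$.

### 5.3 Changing the Hypotheses

**Tensor-train rank.** For even $n$, the binary factor $\prod_{j\le n/2}\mathbf 1[x_{2j-1}=x_{2j}]$ has tensor-train rank 2, and its messages take linear time. Two copies of it give $Z=2^{n/2}$. Every belief supported on the constraint has $\mathrm{TC}(b_c)\ge\frac12\sum_iH(p_i)$, so $Z_B=1$. Low rank along a single ordering of the variables is therefore not enough.

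**The reverse inequality.** Three binary variables constrained to be pairwise different have $Z=0$, while uniform $p_i$ give $Z_B\ge1$. No function of the ranks bounds $Z_B/Z$.

## 6. Conclusion

The low-rank assumption behind FGNN also limits how far the Bethe approximation can underestimate the partition function. The error in $\log Z$ is $O(\log R_c)$ per factor when the degrees or the orders are bounded, which is optimal up to a constant. When both are unbounded we lose the logarithmic factor $\ell_c$, and we do not know whether it is necessary. Our results concern the global Bethe optimum. They do not show that LBP converges to it, or that a trained FGNN finds it.

## Appendix A. Proofs of the propositions

### A.1 Unclustered components

We use the following observation twice. Suppose that $U$ and $V$ are conditionally independent given $X$, that the conditional law of $U$ depends only on $X_A$, and that the conditional law of $V$ depends only on $X_B$. Then

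$$
I(X;U,V)=H(U,V)-H(U\mid X_A)-H(V\mid X_B)\le I(X_A;U)+I(X_B;V).\tag{4}
$$

**Proof of Lemma 1.** Choosing $W$ amounts to writing $\nu$ as a finite mixture $\sum_w\pi_w\nu^w$. The objective is then $2H(\nu)+\sum_w\pi_wg(\nu^w)$, where $g(\sigma)=\sum_{P\in\mathcal P}H(\sigma_P)-2H(\sigma)$. The graph of the continuous function $g$ over the probability simplex has a compact convex hull, so the infimum is attained.

Suppose that $W$ attains $\Psi(\nu)$ and that some $\nu^w$ with $\pi_w>0$ violates (3), with witness $W'$. Extend $W'$ by a constant on the event $W\ne w$. By the chain rule, replacing $W$ by $(W,W')$ changes the objective by

$$
\pi_w\Big(2I(X;W'\mid W=w)-\sum_iI(X_i;W'\mid W=w)\Big)<0,
$$

which is a contradiction.

Finally, let $\nu$ be unclustered and let $W$ be jointly distributed with $X_S$. Extend the joint law so that $W$ depends on $X$ only through $X_S$. Then

$$
\sum_{i\in S}I(X_i;W)\le\sum_iI(X_i;W)\le2I(X;W)=2I(X_S;W).\qquad\blacksquare
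$$

**Proof of Proposition 2.** Fix a cut $(A,B)$. Given $X$, independently draw $U$ from the conditional law of $X_B$ given $X_A$, and $V$ from the conditional law of $X_A$ given $X_B$. Both $(X_A,U)$ and $(V,X_B)$ have law $\nu$. By (4), $I(X;U,V)\le2J(\nu)$. Taking $W=(U,V)$ and using that conditioning reduces entropy gives

$$
\Psi(\nu)\le\sum_{i\in A}H(X_i\mid X_B)+\sum_{i\in B}H(X_i\mid X_A)+4J(\nu).\tag{5}
$$

Now assign each variable to $A$ or $B$ by an independent fair coin. Given $i\in A$, the random sets $B$ and $A\setminus\{i\}$ have the same distribution. Therefore

$$
\mathbb E\sum_{i\in A}H(X_i\mid X_B)=\mathbb E\sum_{i\in A}H(X_i\mid X_{A\setminus\{i\}})\le\mathbb E\,H(X_A),
$$

where the last step follows from the chain rule. The same holds with $A$ and $B$ exchanged. Every cut has $H(X_A)+H(X_B)\le H(\nu)+J(\nu)$, so averaging (5) proves the claim. $\blacksquare$

**Proof of Proposition 3.** Let $X'\sim\nu'$, and let $W$ attain $\Psi_{\mathcal P}(\nu')$. Given $X\sim\nu$, independently draw $U$ from the law of $W$ given $X'_A=X_A$, and $V$ from the law of $(W,X'_A)$ given $X'_B=X_B$. Because the marginals on $A$ and $B$ agree, $(X_A,U)$ has the law of $(X'_A,W)$, and $(X_B,V)$ has the law of $(X'_B,(W,X'_A))$.

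For each $P\in\mathcal P$,

$$
\begin{aligned}
H(X_{P\cap A}\mid U,V)+H(X_{P\cap B}\mid U,V)&\le H(X'_{P\cap A}\mid W)+H(X'_{P\cap B}\mid W,X'_A)\\
&\le H(X'_P\mid W).
\end{aligned}
$$

By (4) and the chain rule,

$$
I(X;U,V)\le I(X'_A;W)+I(X'_B;W,X'_A)=I(X';W)+I_{\nu'}(A;B).
$$

Using $(U,V)$ in the definition of $\Psi_{\mathcal P'}(\nu)$ gives $\Psi_{\mathcal P'}(\nu)\le\Psi_{\mathcal P}(\nu')+2I_{\nu'}(A;B)$. $\blacksquare$

### A.2 Recoupling

**Proof of Lemma 4.** For a joint distribution $\sigma$ with marginals $\alpha$ and $\beta$, let $M_\sigma(x,y)=\sigma(x,y)/\sqrt{\alpha(x)\beta(y)}$. By Cauchy–Schwarz, for all vectors $u$ and $v$,

$$
u^\top M_\sigma v=\mathbb E_\sigma\Big[\frac{u(x)}{\sqrt{\alpha(x)}}\,\frac{v(y)}{\sqrt{\beta(y)}}\Big]\le\|u\|_2\|v\|_2.
$$

Thus every $M_\sigma$, including $M_\rho$, has operator norm at most 1. The singular value decomposition $M_\rho=\sum_r s_ru_rv_r^\top$ has at most $R$ terms, each with $0\le s_r\le1$. Hence

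$$
\mathbb E_\sigma\frac{\rho(x,y)}{\alpha(x)\beta(y)}=\sum_{x,y}M_\sigma(x,y)M_\rho(x,y)=\sum_rs_r\,u_r^\top M_\sigma v_r\le R.
$$

Jensen's inequality gives the first claim, and $\sigma=\rho$ gives the second. $\blacksquare$

**Proof of Lemma 5.** Restrict the matrix $\phi(x_A,x_B)$ to the supports of $\nu_A$ and $\nu_B$. A strictly positive matrix can be scaled by positive diagonal matrices to have any prescribed positive row and column sums of equal total (Sinkhorn, 1967). So there is a distribution $\nu'=u(x_A)\phi(x_A,x_B)v(x_B)$, positive on the product of these supports, with marginals $\nu_A$ and $\nu_B$. Its rank is at most $R$, and Lemma 4 gives $I_{\nu'}(A;B)\le\log R$.

Let $K=\nu'/(\nu_A\otimes\nu_B)$. The difference $\log\phi-\log K$ is a function of $x_A$ plus a function of $x_B$, so it has the same mean under $\nu$ and $\nu'$. Therefore

$$
\mathbb E_{\nu'}\log\phi-I_{\nu'}(A;B)=\mathbb E_\nu\log\phi-\mathbb E_\nu\log K\ge\mathbb E_\nu\log\phi-\log R,
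$$

by Lemma 4 with $\sigma=\nu$. $\blacksquare$

**Proof of Proposition 6.** Put $\nu^0=\nu$, and let $\nu^j$ be a recoupling of $\nu^{j-1}$ across a cut $(A_j,B_j)$ chosen below. Every $\nu^j$ has marginals $p$. Write

$$
h=\sum_iH(p_i),\qquad I_j=I_{\nu^j}(A_j;B_j),\qquad u_j=I_1+\dots+I_j.
$$

Then $\Psi(\nu^0)=h$ and $\mathrm{TC}(\nu^j)=h-H(\nu^j)$. Lemma 5 gives $u_k\le k\log R$ and

$$
\mathbb E_{\nu^k}\log\phi\ge\mathbb E_\nu\log\phi+u_k-k\log R.
$$

Set $\tau_j=\mathrm{TC}(\nu^j)-2u_j$. Using $\nu^k$ as the belief,

$$
F_\phi(p)\ge\mathbb E_\nu\log\phi-k\log R-u_k-\tau_k\ge\mathbb E_\nu\log\phi-2k\log R-\tau_k.\tag{6}
$$

It remains to bound $\tau_k$.

(a) Let $k=\lceil\log_2n\rceil$, label the variables by distinct $k$-bit strings, and let cut $j$ separate them by digit $j$. Let $\mathcal P_j$ group the variables that agree in digits $j+1,\dots,k$. Then $\mathcal P_0$ consists of singletons, $\mathcal P_k$ has one block, and $\mathcal P_{j-1}$ is the refinement of $\mathcal P_j$ by cut $j$. Proposition 3 gives

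$$
\Psi_{\mathcal P_j}(\nu^j)\ge\Psi_{\mathcal P_{j-1}}(\nu^{j-1})-2I_j.
$$

Summing over $j$ gives $\Psi_{\mathcal P_k}(\nu^k)\ge h-2u_k$. A constant $W$ shows that $\Psi_{\mathcal P_k}(\nu^k)\le H(\nu^k)$. Hence $\tau_k\le0$.

(b) Choose cut $j+1$ to attain $J(\nu^j)$. Proposition 3 for the partition into singletons gives $\Psi(\nu^j)\ge h-2u_j$. By Proposition 2,

$$
\tau_j=h-2u_j-H(\nu^j)\le\Psi(\nu^j)-H(\nu^j)\le5J(\nu^j).
$$

By (1), $\mathrm{TC}(\nu^{j+1})=\mathrm{TC}(\nu^j)-J(\nu^j)+I_{j+1}$. Therefore

$$
\tau_{j+1}=\tau_j-J(\nu^j)-I_{j+1}\le\tfrac45\tau_j.
$$

Since $\tau_0=\mathrm{TC}(\nu)$, we get $\tau_k\le(4/5)^k\,\mathrm{TC}(\nu)$. In both cases (6) completes the proof. $\blacksquare$

### A.3 The main bound

We first record a semicontinuity property, which handles zero entries.

**Lemma 11.** *If non-negative factors $\phi^\eta_c$ converge entrywise to $\phi_c$, then $\limsup Z_B(\phi^\eta)\le Z_B(\phi)$.*

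**Proof.** Pass to a sequence that attains the limit superior and along which optimal beliefs $(p^\eta,b^\eta)$ converge to some $(p,b)$. The limit is consistent, and the entropy terms converge. If $b_c(x)>0$, then $b_c^\eta(x)\log\phi_c^\eta(x)$ tends to $b_c(x)\log\phi_c(x)$, which may be $-\infty$. If $b_c(x)=0$, its limit superior is at most 0, because $\phi^\eta_c(x)$ is bounded above. So the limit of the optimal values is at most the objective of $(p,b)$. $\blacksquare$

**Proof of Theorem 7.** For $\eta>0$, let

$$
\phi_c^\eta(x)=\sum_y\phi_c(y)\prod_{i\in s(c)}\big(\mathbf 1[x_i=y_i]+\eta\big).
$$

This factor is strictly positive and tends to $\phi_c$ as $\eta\downarrow0$. Each of its flattenings is a flattening of $\phi_c$ multiplied by a matrix on each side, so its cut rank is at most $R_c$. By Lemma 11 and the continuity of $Z$, we may assume that all factors are strictly positive.

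*Decomposition.* Across any cut of $\mathcal V$, factor $c$ is a sum of at most $R_c$ terms of the form $f(x_A)g(x_B)$. So $\mu$ has cut rank at most $\prod_cR_c$, and Lemma 4 gives $J(\mu)\le\sum_c\log R_c$.

Let $X\sim\mu$, let $W$ attain $\Psi(\mu)$, and let $\mu^w$ be the law of $X$ given $W=w$. Put

$$
t=\mathbb E\,\mathrm{TC}(\mu^W)=\sum_iH(X_i\mid W)-H(X\mid W).
$$

By Proposition 2,

$$
t+I(X;W)=\Psi(\mu)-H(\mu)\le5\sum_c\log R_c.\tag{7}
$$

*Sharing the total correlation among factors.* Let $a_c=1/\Delta_c$ for non-unary factors and $a_c=0$ for unary ones. Then $\sum_{c:\,i\in s(c)}a_c\le1$ for every $i$. Order the variables. For any $Y\sim\nu$ on $\mathcal V$, the chain rule gives

$$
\mathrm{TC}(\nu_{s(c)})=\sum_{i\in s(c)}I\big(Y_i;(Y_j)_{j\in s(c),\,j<i}\big)\le\sum_{i\in s(c)}I\big(Y_i;(Y_j)_{j<i}\big).
$$

Multiplying by $a_c$ and summing yields the Shearer-type inequality

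$$
\sum_ca_c\,\mathrm{TC}(\nu_{s(c)})\le\mathrm{TC}(\nu).\tag{8}
$$

*Beliefs for one component.* Fix $w$ of positive probability, and let $p^w$ be the marginals of $\mu^w$. By Lemma 1, each $\mu^w_{s(c)}$ is unclustered. Apply Proposition 6(a) if $\ell_c=\lceil\log_2n_c\rceil$, which includes all unary factors. Otherwise apply Proposition 6(b) with $k=\ell_c$, for which $(4/5)^k\le2a_c$. In either case,

$$
F_{\phi_c}(p^w)\ge\mathbb E_{\mu^w}\log\phi_c-2\ell_c\log R_c-2a_c\,\mathrm{TC}(\mu^w_{s(c)}).
$$

Substituting into (2) and using (8),

$$
\log Z_B\ge\sum_iH(p_i^w)-2\,\mathrm{TC}(\mu^w)+\sum_c\mathbb E_{\mu^w}\log\phi_c-2\sum_c\ell_c\log R_c.
$$

*Averaging.* The first two terms on the right average over $w$ to $H(X\mid W)-t=H(\mu)-I(X;W)-t$. Since $\log Z=H(\mu)+\sum_c\mathbb E_\mu\log\phi_c$, we obtain

$$
\log Z_B\ge\log Z-\big(t+I(X;W)\big)-2\sum_c\ell_c\log R_c.
$$

Inequality (7) completes the proof. $\blacksquare$

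### A.4 Marginals of attractive models

**Proof of Corollary 9.** The first claim combines Theorem 7 with Ruozzi's inequality.

For $h\in\mathbb R^N$, let $f(h)$ and $g(h)$ be $\log Z$ and $\log Z_B$ after adding the unary factors $e^{h_ix_i}$. These factors preserve attractiveness and leave $\Gamma$ unchanged, so $g\le f\le g+\Gamma$. The function $f$ is convex, and its gradient $m(h)$ is the vector of true marginals. By the FKG inequality (Fortuin et al., 1971), all covariances $\partial m_i/\partial h_j$ are non-negative.

Take $h=s\mathbf 1$ and a maximizer $p$ of (2), and put $q_i=p_i(1)$. Using the same beliefs in the field $h+v$ gives

$$
\langle v,q\rangle\le g(h+v)-g(h)\le f(h+v)-f(h)+\Gamma\le\langle v,m(h+v)\rangle+\Gamma.
$$

Let $S=\{i:q_i>m_i(h)\}$ and $\delta>0$. The choices $v=\delta\mathbf 1_S$ and $v=-\delta\mathbf 1_{\mathcal V\setminus S}$, together with the monotonicity of $m$, give

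$$
\sum_{i\in S}q_i\le\sum_{i\in S}m_i(h+\delta\mathbf 1)+\frac\Gamma\delta,\qquad\sum_{i\notin S}q_i\ge\sum_{i\notin S}m_i(h-\delta\mathbf 1)-\frac\Gamma\delta.
$$

With $M(s)=\sum_im_i(s\mathbf 1)$, it follows that

$$
N\varepsilon(s)\le M(s+\delta)-M(s-\delta)+2\Gamma/\delta.
$$

The function $\varepsilon$ is upper semicontinuous by compactness, and hence measurable. The function $M$ is non-decreasing with values in $[0,N]$, so the integral of $M(s+\delta)-M(s-\delta)$ over any interval is at most $2\delta N$. Therefore $\int_a^{a+1}\varepsilon(s)\,ds\le2\delta+2\Gamma/(N\delta)$. Taking the infimum over $\delta>0$ gives $4\sqrt{\Gamma/N}$. $\blacksquare$

### A.5 Decompositions without cancellation

**Proof of Proposition 10.** In both cases the rank-1 terms satisfy $\psi_{c,r}\le\phi_c\le\sum_r\psi_{c,r}$. For $\mathbf r=(r_c)_{c\ne c_0}$, let $G_{\mathbf r}$ be the model in which each $\phi_c$ with $c\ne c_0$ is replaced by $\psi_{c,r_c}$. Then $Z\le\sum_{\mathbf r}Z(G_{\mathbf r})$ and $Z_B(G_{\mathbf r})\le Z_B$. It suffices to show that $Z(G_{\mathbf r})\le Z_B(G_{\mathbf r})$.

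We may assume $Z(G_{\mathbf r})>0$. Let $\nu$ be the distribution of $G_{\mathbf r}$, with marginals $p$. Under $\nu$, the variables outside $s(c_0)$ are independent of each other and of $X_{s(c_0)}$. Hence $H(\nu)=\sum_iH(p_i)-\mathrm{TC}(\nu_{s(c_0)})$.

Use the belief $\nu_{s(c_0)}$ at $c_0$, and product beliefs at all other factors. Each $\log\psi_{c,r_c}$ is a sum of unary terms, so it has the same mean under the product belief as under $\nu$. The objective in (2) is then exactly $\log Z(G_{\mathbf r})$. $\blacksquare$

## References

N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. *FOCS*, 2019.

T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.

P. Caputo and A. Sinclair. Entropy production in nonlinear recombination models. *Bernoulli*, 24, 2018.

E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

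M. Chertkov and V. Chernyak. Loop series for discrete statistical models on graphs. *Journal of Statistical Mechanics*, 2006.

A. Coja-Oghlan and W. Perkins. Bethe states of random factor graphs. arXiv:1709.03827, 2017.

D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017, 2026.

M. H. Dupty and W. S. Lee. Neuralizing efficient higher-order belief propagation. arXiv:2010.09283, 2020.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.

C. Fortuin, P. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22, 1971.

L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011.

L. Gurvits and A. Samorodnitsky. Bounds on the permanent and some applications. *FOCS*, 2014.

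V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

P. Kohli and M. P. Kumar. Energy minimization for linear envelope MRFs. *CVPR*, 2010.

C. Nair. Equivalent formulations of hypercontractivity using information measures. *International Zurich Seminar*, 2014.

I. Narang and W. Perkins. Structural corrections to the Bethe approximation of the permanent. arXiv:2608.31061, 2026.

N. Ruozzi. The Bethe partition function of log-supermodular graphical models. *NeurIPS*, 2012.

R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74, 1967.

D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581, 2017.

A. Weller and T. Jebara. Clamping variables and approximate inference. *NeurIPS*, 2014.

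H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

A. Wrigley, W. S. Lee and N. Ye. Tensor belief propagation. *ICML*, 2017.

J. Yedidia, W. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.

Z. Zhang, M. H. Dupty, F. Wu, J. Q. Shi and W. S. Lee. Factor graph neural networks. *Journal of Machine Learning Research*, 24, 2023.
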